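# Quadratic Convergence of a Lifted Inexact Levenberg-Marquardt Method for Analytic Equations without Error Bound Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inexact Levenberg-Marquardt method (ILMM) for $m$ nonlinear equations in $n$ unknowns. The method converges quadratically under a local error bound, and may be slow without one. We show that, for real analytic equations, this hypothesis can be removed by enlarging the system.

We define a sequence of lifted systems that does not depend on the solution sought. We prove that one of them has a local error bound at a specified zero above every solution in a given bounded set, whether that solution is isolated or not. This leads to an algorithm which, from every point of the bounded set with sufficiently small residual, makes a bounded number of restarts and then converges quadratically with one linear system per iteration. The convergence is Q-quadratic in the lifted variables and R-quadratic in the original ones. A bounded number of linear systems suffices to square the residual. The price is the use of higher derivatives, and of $n(n+1)^j$ unknowns after $j$ liftings.

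For $C^\infty$ equations with a Hölder error bound of exponent $\theta$, we show that $\lfloor 1/\theta\rfloor-1$ liftings suffice on an open dense subset of the solution set. We also obtain a globally and R-quadratically convergent method for every solvable monotone complementarity problem with analytic data.

## 1 Introduction

This paper is concerned with the system of nonlinear equations

$$F(x)=0, \tag{1.1}$$

where $F:\Re^n\to\Re^m$ is smooth. We write $X^*$ for its solution set. The Levenberg-Marquardt method takes as its step the solution of

$$\left(F'(x)^TF'(x)+\mu I\right)d=-F'(x)^TF(x), \tag{1.2}$$

where $\mu>0$. The ILMM takes an approximate solution instead.

We say that $F$ has a *local error bound* at $x^*\in X^*$ if, for some $c>0$,

$$c\operatorname{dist}(x,X^*)\le\|F(x)\|\quad\text{for all }x\text{ near }x^*. \tag{1.3}$$

Yamashita and Fukushima [18] proved that (1.3) can replace nonsingularity of the Jacobian as the hypothesis for quadratic convergence. Dan [3] and Dan, Yamashita and Fukushima [4] did the same for the ILMM; see also [7]. The appendix of [3] applies this result to degenerate monotone complementarity problems. It forms an overdetermined system of equations from the identified index sets, assumes (1.3) for that system, and asks for milder conditions.

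Condition (1.3) fails in very simple cases. For $F(x)=x^2$, the step (1.2) at best halves $x$, whatever $\mu$ is. For

$$F(x_1,x_2)=(x_1^2,\;x_1x_2)^T, \tag{1.4}$$

the solution set is a line, and (1.3) holds at all of its points except the origin. Such exceptional solutions tend to attract Newton-type methods [10]. An analytic mapping always satisfies a Hölder error bound

$$\operatorname{dist}(x,X^*)\le\kappa\|F(x)\|^\theta,\qquad 0<\theta\le1, \tag{1.5}$$

near a solution. However, superlinear convergence of (1.2) under (1.5) requires $\theta$ to be large [1], and the first example excludes $\theta\le1/2$.

The classical remedy for singular solutions is deflation, which appends equations formed from derivatives of $F$. For isolated roots it was developed by Ojika, Watanabe and Mitsui [15], Lecerf [12], Leykin, Verschelde and Zhao [13], Dayton and Zeng [5], and Giusti and Yakoubsohn [8]. Hauenstein and Wampler [9] showed that deflation also regularizes any given nonisolated root of a polynomial system. The underlying construction goes back to Thom and Boardman [2].

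There are other approaches. Zeng [19] gave a quadratically convergent Newton iteration for nonisolated zeros satisfying a regularity condition. Karapetyants, Kolmogorov and Zapata [11] obtained superlinear convergence for polynomial systems of corank one using only first derivatives. For polynomial data, Renegar's algebraic algorithm [16] has a $\log\log(1/\varepsilon)$ dependence on the accuracy, with a factor exponential in $n$.

A deflated system is built for one solution, from the ranks of certain matrices at that solution. Near a nonisolated singular solution, solutions of different types accumulate, and the radius of convergence for one type may tend to zero near another. This is the obstacle to a theorem like those of [18, 4], in which a bounded amount of work squares the residual at *every* point near $X^*$.

In this paper we prove such a theorem for every real analytic $F$. To our knowledge, none was available without conditions on the solution set. The proof has three parts.

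- We lift $F(x)$ to $(F(x),F'(x)V)$, where $V$ is an unknown matrix, and repeat. We impose no normalization on $V$ and make no rank decision, so the lifted systems are the same for all solutions. Their zeros are not isolated, which is harmless for the ILMM. A fixed number of liftings restores (1.3) above every solution in a bounded set. Termination at a single solution is a version of the argument in [2, 9].
- The initial point for a lifted system is computed with the coefficient matrix of (1.2). It depends on only one scalar parameter.
- For every initial point $x^0$ in the bounded set with small residual, one of a bounded number of powers of $\|F(x^0)\|$ is a suitable value of this parameter.

The analysis is in exact arithmetic and uses higher derivatives of $F$. For a general analytic $F$, our bounds on the number of liftings and restarts are not explicit, but the algorithm does not need to know them.

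Section 2 establishes the error bounds for the lifted systems. Section 3 states the algorithm and proves the main result. Section 4 treats global convergence and complementarity problems. Section 5 gives examples, and Section 6 contains concluding remarks.

## 2 Error Bounds for the Lifted Systems

Throughout the paper $F$ is of class $C^\infty$, and $B(z,r)$ is a closed Euclidean ball. Matrices that occur as unknowns or residuals are identified with vectors.

For a smooth mapping $G$ on $\Re^\nu$, define

$$TG(z,V):=\left(G(z),\;G'(z)V\right),\qquad z\in\Re^\nu,\ V\in\Re^{\nu\times n}.$$

The number of columns of $V$ is always the original dimension $n$. The *lifted systems* are

$$F_0:=F,\qquad F_{j+1}:=TF_j.$$

Thus $F_j$ has $n(n+1)^j$ unknowns. Let $E_j$ consist of the first $n$ columns of the identity matrix of that order. The first $m$ components of $F_j(z)$ are $F(E_j^Tz)$, so every zero of $F_j$ yields a solution of (1.1).

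Conversely, for $y\in X^*$ we define

$$y_0:=y,\qquad y_{j+1}:=(y_j,\;P_jE_j), \tag{2.1}$$

where $P_j$ is the orthogonal projector onto $\ker F_j'(y_j)$. Then $F_j(y_j)=0$ for all $j$.

We denote by $\langle G\rangle$ the ideal generated by the components of $G$ in the ring of smooth germs at the point under consideration. If $\langle G\rangle=\langle\tilde G\rangle$, then near that point the two mappings have the same zeros and comparable norms, and their Jacobians have the same kernel at each zero.

The first lemma gives a normal form for $F_j$. In it, $q_j\in\{2,3,\dots,\infty\}$ denotes the order of vanishing of $g_j$ at $0$, and $g_j\equiv0$ means that $g_j$ vanishes near $0$. In particular, $g_j\equiv0$ when $c_j=0$.

**Lemma 2.1** *Let $y\in X^*$. For each $j\ge0$ there are local coordinates $(a,s,t)$ centered at $y_j$, with $t\in\Re^{c_j}$, and smooth mappings $g_j(t)$ and $\chi_j(t)$, such that:*

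*(i) $\langle F_j\rangle=\langle a,g_j(t)\rangle$, $g_j(0)=0$ and $g_j'(0)=0$;*

*(ii) $\chi_j'(0)$ is injective, and $E_j^Tz=\chi_j(t)$ at every point $z$ with $a=0$;*

*(iii) all partial derivatives of $F\circ\chi_j$ of order at most $j$ belong to $\langle g_j\rangle$.*

*Moreover, $c_{j+1}\le c_j\le n$, and*

$$q_j=2\ \Rightarrow\ c_{j+1}<c_j,\qquad 2<q_j<\infty\ \Rightarrow\ q_{j+1}=q_j-1,\qquad g_j\equiv0\ \Rightarrow\ g_{j+1}\equiv0. \tag{2.2}$$

*If $g_j\equiv0$, then $F_j$ has a local error bound at $y_j$.*

**Proof:** We use the following splitting of a smooth germ $h$ with $h(0)=0$. Let $b$ be a maximal collection of components of $h$ whose gradients at $0$ are linearly independent, and complete $b$ to local coordinates $(b,u)$ centered at $0$. Let $\iota(u)$ be the point with coordinates $(0,u)$. By Taylor's formula, the components of $h-h(\iota(u))$ lie in $\langle b\rangle$. Together with the maximality of $b$, this gives

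$$\langle h\rangle=\langle b,\;h(\iota(u))\rangle,\qquad (h\circ\iota)'(0)=0. \tag{2.3}$$

For $j=0$, apply (2.3) to $h=F(y+\cdot)$. Take $a=b$, $t=u$, $\chi_0=y+\iota$ and $g_0=F\circ\chi_0$, with no variables $s$.

Suppose that (i)-(iii) hold for $j$. Put

$$\dot a=a'(z)V,\qquad \dot s=s'(z)V,\qquad \dot t=t'(z)V.$$

Then $(a,s,t,\dot a,\dot s,\dot t)$ are coordinates near $y_{j+1}$. By the product rule, $\langle G\rangle=\langle\tilde G\rangle$ implies $\langle TG\rangle=\langle T\tilde G\rangle$. Hence

$$\langle F_{j+1}\rangle=\langle a,\;\dot a,\;g_j(t),\;g_j'(t)\,\dot t\,\rangle. \tag{2.4}$$

By (i), $\ker F_j'(y_j)$ is the tangent space of $\{a=0\}$ at $y_j$. Therefore $\dot a=0$ at $y_{j+1}$, and $t'(y_j)P_j$ has rank $c_j$. Differentiating (ii) along this tangent space gives

$$E_j^TP_j=\chi_j'(0)\,t'(y_j)P_j,$$

so $E_j^TP_j$ has rank $c_j$. At $y_{j+1}$ we have

$$\chi_j'(0)\,\dot t=E_j^TP_jE_j=(E_j^TP_j)(E_j^TP_j)^T.$$

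It follows that the $c_j\times n$ matrix $\dot t$ has full row rank there, and so has a smooth right inverse nearby. Thus (2.4) becomes

$$\langle F_{j+1}\rangle=\langle a,\;\dot a,\;h(t)\rangle,\qquad h:=(g_j,g_j').$$

Now apply (2.3) to this $h$. The new variables $a$ are $(a,\dot a,b)$, the new variables $t$ are $u$, and the new variables $s$ are $(s,\dot s,\dot t)$, translated so as to vanish at $y_{j+1}$. With $g_{j+1}=h\circ\iota$ and $\chi_{j+1}=\chi_j\circ\iota$, we obtain (i) and (ii) for $j+1$. By (iii), the derivatives of $F\circ\chi_j$ of order at most $j+1$ lie in $\langle h\rangle$. The chain rule then gives (iii) for $j+1$.

We have $c_{j+1}=c_j-\operatorname{rank}h'(0)$. If $q_j=2$, then $h'(0)\ne0$. If $q_j>2$, then $b$ is empty and $\iota$ is a local diffeomorphism. In that case $h$ has order $q_j-1$ when $q_j$ is finite, and $h\equiv0$ when $g_j\equiv0$. This proves (2.2).

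Finally, if $g_j\equiv0$, the zero set of $F_j$ is locally $\{a=0\}$. The distance from $z$ to this set is $O(\|a(z)\|)=O(\|F_j(z)\|)$. □

To obtain bounds that are uniform in $y$, we use a known result on globally subanalytic sets, which we call *definable*. These are the sets obtained from semialgebraic sets and from graphs of analytic functions restricted to compact cubes by finitely many Boolean operations, products and projections. A function is definable if its graph is. Any set described from definable sets by finitely many quantifiers over real variables is definable.

The definable sets form a polynomially bounded o-minimal structure [6]. The next lemma is therefore a consequence of [14, Proposition 5.2].

**Lemma 2.2** *Let $\omega:A\times(0,1)\to[0,\infty)$ be definable. There is an integer $\gamma\ge1$ such that, for each $p\in A$, either $\omega(p,r)=0$ for all sufficiently small $r$, or $\omega(p,r)>r^\gamma$ for all sufficiently small $r$. How small $r$ must be may depend on $p$.*

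If $F$ is analytic, then $F_j$ and $F_j'$ are definable on $\{z\mid E_j^Tz\in K\}$ for every ball $K$. Indeed, they are polynomials in the remaining variables and in derivatives of $F$ at $E_j^Tz$.

**Theorem 2.1** *Let $F$ be real analytic and let $K\subset\Re^n$ be bounded. There is an integer $D$ such that $F_j$ has a local error bound at $y_j$ for every $y\in X^*\cap K$ and every $j\ge D$.*

**Proof:** We may assume that $K$ is a closed ball. Fix $j$. For zeros $z$ of $F_j$ with $E_j^Tz\in K$, define

$$\omega(z,r):=\max\left\{\|F_j(w)\|\;\middle|\;w\in B(z,r),\ F_j'(z)^TF_j(w)=0\right\}.$$

This function is definable. Let $\gamma_j$ be the integer given by Lemma 2.2. We claim that, for every $y\in X^*\cap K$,

$$g_j\equiv0\quad\text{or}\quad q_j\le\gamma_j. \tag{2.5}$$

Put $J=F_j'(y_j)$. The mapping $J^TF_j$ takes values in the range of $J^T$, and its derivative $J^TJ$ at $y_j$ maps onto that range. Its zero set is therefore, near $y_j$, a manifold $M$ with tangent space $\ker J=\ker a'(y_j)$. In particular, $(s,t)$ are coordinates on $M$.

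By Lemma 2.1 (i), we can write $J^TF_j=U_1a+U_2g_j(t)$ with smooth matrices $U_1,U_2$. The rank of $J^TJ=U_1(y_j)a'(y_j)$ equals the number of variables $a$, so $U_1(y_j)$ is injective. Hence $\|a\|=O(\|g_j(t)\|)$ on $M$, and $\|F_j\|$ is comparable to $\|g_j(t)\|$ on $M$.

Suppose that $g_j\not\equiv0$. Then $\omega(y_j,r)>0$ for all $r$, and so $\omega(y_j,r)>r^{\gamma_j}$ for small $r$. If $q_j>\gamma_j$, we would also have $\omega(y_j,r)=O(r^{\gamma_j+1})$, which is impossible. This proves (2.5).

Define $D_0=0$ and $D_{i+1}=D_i+\gamma_{D_i}$. By (2.2), (2.5) and induction on $i$, either $g_{D_i}\equiv0$ or $c_{D_i}\le n-i$. Hence $g_j\equiv0$ for all $j\ge D:=D_n$, and Lemma 2.1 gives the conclusion. □

At most solutions the number of liftings can be bounded explicitly, and analyticity is not needed. Let $X^*_D$ be the set of solutions near which each of the functions

$$X^*\ni y\mapsto\operatorname{rank}F_j'(y_j),\qquad j=0,\dots,D,$$

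is constant. This set is open in $X^*$ and contains all isolated solutions.

It is also dense in $X^*$, by induction on the level $j$. Where the ranks of the levels below $j$ are locally constant, $y\mapsto y_j$ is continuous. There the rank of level $j$ is bounded, integer-valued and lower semicontinuous, and hence locally constant on an open dense subset.

**Theorem 2.2** *Let $F$ be of class $C^\infty$ and suppose that (1.5) holds near $y\in X^*$. Let $D=\lfloor1/\theta\rfloor-1$. If $y\in X_D^*$, then $F_D$ has a local error bound at $y_D$.*

**Proof:** We use Lemma 2.1 with $j=D$ and omit the subscripts of $g$ and $\chi$.

Let $\bar y\in X^*$ be close to $y$. Then $\bar y_D$ is a zero of $F_D$ close to $y_D$. Its coordinates are $(0,\bar s,\bar t)$, with $g(\bar t)=0$ and $\bar y=\chi(\bar t)$. The rank of $F_D'(\bar y_D)$ is the number of variables $a$ plus the rank of $g'(\bar t)$. Since $y\in X_D^*$, we get $g'(\bar t)=0$. By Lemma 2.1 (iii), all derivatives of $F\circ\chi$ of order at most $D+1$ vanish at $\bar t$.

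Now let $t$ be small, and let $\bar y=\chi(\bar t)$ be a solution nearest to $\chi(t)$. Taylor's formula, the injectivity of $\chi'(0)$, and (1.5) give

$$\|F(\chi(t))\|\le C_1\|t-\bar t\|^{D+2}\le C_2\operatorname{dist}(\chi(t),X^*)^{D+2}\le C_3\|F(\chi(t))\|^{(D+2)\theta},$$

with constants independent of $t$. Since $(D+2)\theta>1$, we have $F(\chi(t))=0$ for small $t$. Then $t=\bar t$ and $g(t)=0$. Thus $g\equiv0$, and Lemma 2.1 applies. □

## 3 Local Convergence

The points $y_j$ are unknown, and they depend discontinuously on $y$. The following procedure approximates (2.1) and then applies the ILMM with unit stepsize. As in the appendix of [3], the iteration is abandoned when it does not converge fast enough.

**Algorithm 3.1** (a *run* with data $x\in\Re^n$, $j\ge0$ and $\tau\in(0,1/2]$)

**Step 0:** Set $z_0:=x$. For $p=0,\dots,j-1$, find a matrix $V$ with

$$\left\|\left(F_p'(z_p)^TF_p'(z_p)+\tau^3I\right)V-\tau^3E_p\right\|\le\tau^6, \tag{3.1}$$

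and set $z_{p+1}:=(z_p,V)$. Set $G:=F_j$. If $\|G(z_j)\|>\tau^2$, stop with failure. Otherwise set $w^0:=z_j$ and $l:=0$.

**Step 1:** Set $e_l:=\|G(w^l)\|$. If $e_l=0$, stop. Otherwise find $d^l$ with

$$\left\|\left(G'(w^l)^TG'(w^l)+e_l^2I\right)d^l+G'(w^l)^TG(w^l)\right\|\le e_l^3. \tag{3.2}$$

**Step 2:** If

$$\|d^l\|\le e_l/\tau\quad\text{and}\quad\|G(w^l+d^l)\|\le e_l^2/\tau, \tag{3.3}$$

set $w^{l+1}:=w^l+d^l$ and $l:=l+1$, and go to Step 1. Otherwise stop with failure. □

A run is *successful* if it never stops with failure. If it stops in Step 1, we continue $\{w^l\}$ as a constant sequence. The coefficient matrices in (3.1) and (3.2) are positive definite, so the conjugate gradient method can be used. Every $V$ allowed by (3.1) satisfies $\|V\|\le\sqrt n+1$. All statements below hold for every admissible choice of the approximate solutions.

**Lemma 3.1** *The iterates of any run satisfy $e_l\le\tau^{1+2^l}$ and $\|w^l-w^0\|\le2\tau$. In a successful run, $\{w^l\}$ converges to a zero $\hat w$ of $G$, and*

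$$\|w^l-\hat w\|\le2\tau^{2^l},\qquad \|w^{l+1}-\hat w\|\le2(L/\tau)^2\,\|w^l-\hat w\|^2,$$

*where $L$ is a Lipschitz constant of $G$ on $B(w^0,1)$.*

**Proof:** The bound on $e_l$ follows by induction from $e_0\le\tau^2$ and (3.3). It implies $e_{l+1}\le\tau e_l\le e_l/2$. Hence the accepted steps from index $l$ onward have total length at most $2e_l/\tau$. This gives all assertions except the last one. For that we use

$$\|w^{l+1}-\hat w\|\le2e_{l+1}/\tau\le2e_l^2/\tau^2$$

and $e_l\le L\|w^l-\hat w\|$. □

We next give a sufficient condition for success that does not refer to the infinite sequence of iterates. We call $(x,\tau)$ *$j$-good* if $0<\tau\le1/2$ and every point $z_j$ that Step 0 can produce has the following two properties:

(G1) $\|F_j(z_j)\|\le\tau^2$.

(G2) For each $w\in B(z_j,2\tau)$ there is a zero $\bar w\in B(z_j,1)$ of $F_j$ with $\tau^{1/7}\|w-\bar w\|\le\|F_j(w)\|$.

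The estimates in the next lemma follow [18, 4, 7].

**Lemma 3.2** *Let $K$ be bounded and $j\ge0$. There is $\tau_0>0$ such that the run with data $(x,j,\tau)$ is successful whenever $x\in K$, $\tau\le\tau_0$ and $(x,\tau)$ is $j$-good.*

**Proof:** All the balls $B(z_j,1)$ lie in one fixed ball. Choose $L\ge1$ such that

$$\|G(w')-G(w)-G'(w)(w'-w)\|\le L\|w'-w\|^2$$

on that ball. Put $\tau_0=(3L)^{-7}$ and $\sigma=\tau^{1/7}$, so that $3L\le1/\sigma$.

By (G1), the run passes Step 0. Let $w$ be an iterate with $e=\|G(w)\|>0$, and put $J=G'(w)$. By Lemma 3.1 and (G2), there is a zero $\bar w\in B(z_j,1)$ with $\|w-\bar w\|\le e/\sigma$.

The exact solution $\hat d$ of the linear system in (3.2) minimizes $\|G(w)+Jd\|^2+e^2\|d\|^2$. Comparison with $d=\bar w-w$ gives

$$\max\left\{\|G(w)+J\hat d\|,\ e\|\hat d\|\right\}\le L\|w-\bar w\|^2+e\|w-\bar w\|\le\left(L\sigma^{-2}+\sigma^{-1}\right)e^2.$$

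We have $\|(J^TJ+e^2I)^{-1}\|\le e^{-2}$ and $\|J(J^TJ+e^2I)^{-1}\|\le e^{-1}$. Therefore the computed step $d$ satisfies $\|d-\hat d\|\le e$ and $\|J(d-\hat d)\|\le e^2$. Since $L\sigma^{-2}+\sigma^{-1}+1\le\sigma^{-3}$, we obtain

$$\|d\|\le\sigma^{-3}e\le e/\tau,\qquad \|G(w)+Jd\|\le\sigma^{-3}e^2.$$

In particular, $w+d\in B(z_j,3\tau)\subset B(z_j,1)$, and

$$\|G(w+d)\|\le\left(\sigma^{-3}+L\sigma^{-6}\right)e^2\le\sigma^{-7}e^2=e^2/\tau.$$

Thus (3.3) holds at every iteration. □

**Lemma 3.3** *Let $y\in X^*$ and $j\ge0$. There is a constant $C$ such that $\|x-y\|\le\tau^3$ implies*

$$\|z_j-y_j\|\le C\tau^3. \tag{3.4}$$

*The same $C$ can be used for any bounded set of solutions on which the pseudoinverses of $F_p'(y_p)$, $p<j$, are bounded.*

*If, in addition, $F_j$ has a local error bound at $y_j$, there is $\rho(y)>0$ such that $(x,\tau)$ is $j$-good whenever $0<\tau\le\rho(y)$ and $\|x-y\|\le\tau^3$.*

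**Proof:** Put $\mu=\tau^3$ and suppose inductively that $z_p-y_p=O(\mu)$. Let

$$J=F_p'(y_p),\qquad \tilde J=F_p'(z_p),\qquad P=P_p,\qquad Q=\mu(\tilde J^T\tilde J+\mu I)^{-1}.$$

Then $\tilde J-J=O(\mu)$ and $0\preceq Q\preceq I$. From $Q\tilde J^T\tilde J=\mu(I-Q)$ we get $QJ^TJ=O(\mu)$. Since $I-P=J^TJ(J^TJ)^+$, it follows that $Q(I-P)=O(\mu)$. By transposition, $(I-P)Q=O(\mu)$.

Next, $0\preceq I-Q\preceq\tilde J^T\tilde J/\mu$, and $\tilde JP=(\tilde J-J)P=O(\mu)$. Hence

$$\|P(I-Q)P\|\le\|\tilde JP\|^2/\mu=O(\mu).$$

Consequently,

$$Q-P=Q(I-P)+(I-P)QP-P(I-Q)P=O(\mu).$$

By (3.1), $\|V-QE_p\|\le\mu$. Thus $z_{p+1}-y_{p+1}=O(\mu)$, which proves (3.4). The constants involve only the norms $\|(J^TJ)^+\|$ and bounds on derivatives of $F$ on a bounded set.

For small $\tau$, (3.4) gives $\|F_j(z_j)\|=O(\tau^3)$, and so (G1) holds. If $F_j$ has a local error bound at $y_j$ with constant $c$, then for small $\tau$ this bound is valid on $B(z_j,2\tau)$ and $\tau^{1/7}\le c$. A zero nearest to $w\in B(z_j,2\tau)$ lies within $\|w-y_j\|=O(\tau)$ of $w$, and hence in $B(z_j,1)$. This proves (G2). □

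The radius $\rho(y)$ need not be bounded away from zero. The following key lemma shows that a bounded number of values of $\tau$ is nevertheless enough.

**Lemma 3.4** *Let $F$ be real analytic, let $K$ be a closed ball, and let $D$ be given by Theorem 2.1. There are an integer $i_0$ and $\varepsilon_1\in(0,1)$ with the following property. For every $x\in K$ with $0<\|F(x)\|\le\varepsilon_1$, the pair*

$$\left(x,\ \|F(x)\|^{2^{-i}}\right)$$

*is $D$-good for some $i\in\{1,\dots,i_0\}$.*

**Proof:** For $0<\alpha\le\beta<1$, consider the statement

> $S(\alpha,\beta)$: for every $x\in K$ with $\|F(x)\|\le\alpha$ there is $\sigma\in[\alpha,\beta]$ such that $(x,\tau)$ is $D$-good for all $\tau\in[\sigma^2,\sigma]$.

If $S(\alpha,\beta)$ holds, it also holds for every smaller $\alpha>0$.

We first show that, for each $\beta$, it holds for some $\alpha$. For $y\in X^*\cap K$, put $\sigma_y=\min\{\beta,\rho(y)\}$. By Lemma 3.3, $(x,\tau)$ is $D$-good whenever $\|x-y\|<\sigma_y^6$ and $\tau\in[\sigma_y^2,\sigma_y]$. Finitely many of the open balls $\{x\mid\|x-y\|<\sigma_y^6\}$ cover the compact set $X^*\cap K$. On the rest of $K$, the function $\|F\|$ has a positive lower bound. Any $\alpha\in(0,\beta]$ smaller than this bound and than the finitely many $\sigma_y$ will do.

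Hence

$$\omega(\beta):=\sup\{\alpha\in(0,\beta]\mid S(\alpha,\beta)\}$$

is positive. Conditions (3.1), (G1), (G2) and $S(\alpha,\beta)$ are expressed by finitely many quantifiers, and they involve $F$ and finitely many of its derivatives only on a fixed ball. Therefore $\omega$ is definable. By Lemma 2.2, there is $\gamma\ge1$ such that $\omega(\beta)>\beta^\gamma$ for all small $\beta$. So $S(\beta^\gamma,\beta)$ holds for all small $\beta$.

Let $x\in K$ and let $\varepsilon=\|F(x)\|>0$ be small. Applying $S(\varepsilon,\varepsilon^{1/\gamma})$, we obtain $\sigma=\varepsilon^\lambda$ with $1/\gamma\le\lambda\le1$. Let $i\ge0$ be the largest integer with $2^{-i}\ge\lambda$. Then $i\le\log_2\gamma$, and $\tau=\varepsilon^{2^{-i}}$ lies in $[\sigma^2,\sigma]$. Thus $(x,\tau)$ is $D$-good. Finally, (G1) gives $\varepsilon\le\tau^2$, so $i\ge1$. □

Neither $D$ nor $i_0$ is known in advance. We therefore try all possibilities in order.

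**Algorithm 3.2**

**Step 0:** Choose $x^0$ and set $\varepsilon_0:=\|F(x^0)\|$. If $\varepsilon_0=0$, stop. List the pairs of integers $(j,i)$, $j\ge0$, $i\ge1$, in nondecreasing order of the *weight* $i(n+1)^j$.

**Step 1:** Take the next pair $(j,i)$ and set $\tau:=\varepsilon_0^{2^{-i}}$.

**Step 2:** If $\tau\le1/2$, perform the run with data $(x^0,j,\tau)$. If $\tau>1/2$ or the run fails, go to Step 1. □

Within a run we write $x^l:=E_j^Tw^l$, which agrees with the initial point $x^0$ when $l=0$. We now state the main result.

**Theorem 3.1** *Let $F:\Re^n\to\Re^m$ be real analytic and let $K\subset\Re^n$ be bounded. There are $\bar\varepsilon\in(0,1)$ and an integer $N$ such that the following statements hold for every $x^0\in K$ with $0<\varepsilon_0=\|F(x^0)\|\le\bar\varepsilon$.*

*(a) Algorithm 3.2 starts at most $2N$ runs, and the last one is successful. Every linear system that it solves has at most $nN$ unknowns.*

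*(b) In the last run, $\{w^l\}$ converges Q-quadratically. The sequence $\{x^l\}$ converges to a solution $\hat x$ of (1.1), and for all $l\ge0$,*

$$\|x^l-\hat x\|\le2\varepsilon_0^{2^{l-N}},\qquad \|F(x^l)\|\le\varepsilon_0^{2^{l-N}}.$$

*(c) For every $\varepsilon\in(0,\varepsilon_0)$, the algorithm produces a point $x$ with $\|F(x)\|\le\varepsilon$ and $\|x-x^0\|\le2\varepsilon_0^{2^{-N}}$ after solving at most*

$$2N\left(2N+\left\lceil\log_2\frac{\log\varepsilon}{\log\varepsilon_0}\right\rceil\right)$$

*linear systems, including those of the failed runs. In particular, $2N(2N+1)$ linear systems suffice to square the residual.*

**Proof:** We may assume that $K$ is a closed ball. Take $D$, $i_0$ and $\varepsilon_1$ from Lemma 3.4, and $\tau_0$ from Lemma 3.2 with $j=D$. Put

$$N=i_0(n+1)^D,\qquad \bar\varepsilon=\min\left\{\varepsilon_1,\ \tau_0^{2^{i_0}}\right\}.$$

By these two lemmas, the run for some pair $(D,i)$ with $i\le i_0$ is successful if it is reached. Hence the algorithm never passes beyond the pairs of weight at most $N$. There are at most $\sum_{j\ge0}N(n+1)^{-j}\le2N$ such pairs. Each of them satisfies $(n+1)^j\le N$, and (a) follows.

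Every pair that is used also has $i\le N$, and so $\tau\le\varepsilon_0^{2^{-N}}$. We have $\|F(x^l)\|\le e_l$, and $E_j^T$ is nonexpansive. Thus Lemma 3.1 gives (b), with $\hat x=E_j^T\hat w$.

By the same lemma, the bounds $\|F(x^l)\|\le\varepsilon_0^{2^{l-N}}$ and $\|x^l-x^0\|\le2\varepsilon_0^{2^{-N}}$ hold for the iterates of every run. Hence each run either fails or produces the required point within

$$N+\left\lceil\log_2\frac{\log\varepsilon}{\log\varepsilon_0}\right\rceil$$

iterations. Counting each column of $V$ separately, its Step 0 solves $nj\le(n+1)^j\le N$ linear systems. This proves (c). □

**Remark 3.1** If $F$ itself has a local error bound at $x^*$ and $x^0$ is close to $x^*$, then $(x^0,\varepsilon_0^{1/2})$ is $0$-good. The first run is then successful, and Algorithm 3.2 reduces to the ILMM with $\mu=\|F(x)\|^2$.

**Remark 3.2** If $F$ is polynomial, then $D$ and $N$ can be chosen to depend only on $n$, $m$ and the degree. To see this, include the coefficients of $F$ and the center and radius of $K$ among the parameters in both applications of Lemma 2.2. The threshold $\bar\varepsilon$ still depends on $F$ and $K$.

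In the situation of Theorem 2.2, one explicit run is enough.

**Theorem 3.2** *Let $F$ be of class $C^\infty$ and suppose that (1.5) holds near $y\in X^*$. Let $D=\lfloor1/\theta\rfloor-1$, and suppose that $y\in X_D^*$, as is the case when $y$ is isolated. For every $x\notin X^*$ sufficiently close to $y$, the run with data $(x,D,\|F(x)\|^{\theta/4})$ is successful. Its iterates converge Q-quadratically to a zero of $F_D$.*

**Proof:** Let $\tau=\|F(x)\|^{\theta/4}$ and let $\bar y$ be a solution nearest to $x$. As $x\to y$, we have $\tau\to0$ and $\bar y\to y$. By (1.5), $\|x-\bar y\|\le\kappa\tau^4\le\tau^3$.

Since the ranks are constant near $y$, we have $\bar y_D\to y_D$, and the pseudoinverses in Lemma 3.3 remain bounded. Thus $\|z_D-\bar y_D\|\le C\tau^3$ with $C$ independent of $x$. This gives (G1). It also shows that $B(z_D,2\tau)$ eventually lies in the neighborhood of $y_D$ on which the error bound of Theorem 2.2 holds. Property (G2) follows as in the proof of Lemma 3.3, and Lemmas 3.2 and 3.1 complete the proof. □

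For fixed $\theta$, the linear systems in Theorem 3.2 have size polynomial in $n$, and only derivatives of order at most $\lfloor1/\theta\rfloor$ are used.

## 4 Global Convergence

Theorem 3.1 asks only for a small residual on a bounded set. It can therefore be combined with any globalization. Let $\{v^k\}$ be the sequence generated by some *base method* for (1.1), such as the ILMM with Armijo's rule [3, 4].

**Algorithm 4.1**

**Step 0:** Set $k:=1$.

**Step 1:** Compute $v^k$ by the base method. If $F(v^k)=0$, stop.

**Step 2:** Apply Algorithm 3.2 with $x^0=v^k$, using only the pairs of weight at most $k$. If these pairs are exhausted, set $k:=k+1$ and go to Step 1. □

**Theorem 4.1** *Let $F$ be real analytic, and suppose that the sequence of the base method has an accumulation point in $X^*$. After finitely many linear systems, Algorithm 4.1 either stops at a solution or enters a successful run. In that run, $\{w^l\}$ converges Q-quadratically, and $\{x^l\}$ converges R-quadratically to a solution of (1.1).*

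**Proof:** Let $x^*\in X^*$ be the accumulation point, and apply Theorem 3.1 with $K=B(x^*,1)$. There is $k\ge N$ with $v^k\in K$ and $\|F(v^k)\|\le\bar\varepsilon$. The algorithm cannot pass this value of $k$. Each failed run is finite, so the first assertion follows. The rates are given by Lemma 3.1. □

Theorem 4.1 can also be applied to $F=\nabla\phi$ for an analytic function $\phi$. It then gives R-quadratic convergence to a stationary point whenever the base method has a stationary accumulation point.

We now turn to the nonlinear complementarity problem

$$\mathrm{NCP}(f):\qquad x\ge0,\quad f(x)\ge0,\quad x^Tf(x)=0,$$

where $f:\Re^n\to\Re^n$. Squared slack variables usually destroy error bounds, but this no longer matters. Let $\odot$ denote the componentwise product, and define

$$F(u,v):=\begin{pmatrix}f(u\odot u)-v\odot v\\ u\odot v\end{pmatrix},\qquad \xi(x):=\left(\sqrt{(x-f(x))_+},\ \sqrt{(f(x)-x)_+}\right). \tag{4.1}$$

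Positive parts and square roots are taken componentwise. If $F(u,v)=0$, then $u\odot u$ solves $\mathrm{NCP}(f)$.

**Theorem 4.2** *Let $f$ be real analytic, and let $F$ and $\xi$ be given by (4.1).*

*(a) Let $K$ be bounded. For every $x\in K$ for which $\|\min\{x,f(x)\}\|$ is below a positive threshold depending on $f$ and $K$, either $F(\xi(x))=0$, or the conclusions of Theorem 3.1 hold for $F$ with initial point $\xi(x)$.*

*(b) Suppose that $f$ is monotone and $\mathrm{NCP}(f)$ has a solution. Let $\{x^k\}$ be generated by the exact proximal point algorithm from any initial point, with bounded positive regularization parameters. Then the conclusions of Theorem 4.1 hold for $F$ with base sequence $\{\xi(x^k)\}$.*

*In both cases, either a solution of $\mathrm{NCP}(f)$ is obtained exactly, or the points $u^l\odot u^l$ of the successful run converge R-quadratically to one.*

**Proof:** Let $H(x)=\min\{x,f(x)\}$ and $(u,v)=\xi(x)$. Then

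$$u\odot v=0,\qquad u\odot u=x-H(x),\qquad v\odot v=f(x)-H(x).$$

Hence, on bounded sets,

$$\|F(\xi(x))\|=\|f(x-H(x))-f(x)+H(x)\|=O(\|H(x)\|).$$

Since $\xi(K)$ is bounded, (a) follows from Theorem 3.1.

In (b), $\{x^k\}$ converges to a solution $x^*$ by Rockafellar's theorem [17]. Since $\xi$ is continuous, $\{\xi(x^k)\}$ converges to the zero $\xi(x^*)$ of $F$, and Theorem 4.1 applies.

The last assertion holds because $u\mapsto u\odot u$ is locally Lipschitzian. □

Thus, for analytic data, the goal of the appendix of [3] can be reached without either of its two error bound assumptions, and without nondegeneracy or local uniqueness. Part (a) does not require monotonicity.

## 5 Examples

**Example 5.1** Consider (1.4), for which $\|F(x)\|=|x_1|\,\|x\|$ and $\operatorname{dist}(x,X^*)=|x_1|$. At $y=0$ we have $y_1=(0,I)$. Two components of $F_1$ are $2x_1V_{11}$ and $x_2V_{11}+x_1V_{21}$. Hence $\langle F_1\rangle=\langle x_1,x_2\rangle$ at $y_1$, and one lifting restores the error bound.

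Let $x^0$ range over a bounded set, with $\varepsilon_0$ small. There are two cases.

- If $\|x^0\|\ge2\varepsilon_0^{1/14}$, put $\tau=\varepsilon_0^{1/2}$. Then $\|w\|\ge\tau^{1/7}$ on $B(x^0,2\tau)$, so $(x^0,\tau)$ is $0$-good.
- Otherwise put $\tau=\varepsilon_0^{1/64}$. Then $\|x^0\|\le\tau^3$, so $(x^0,\tau)$ is $1$-good by Lemma 3.3.

Thus one of the pairs $(0,1)$ and $(1,6)$ gives a successful run, and Theorem 3.1 holds with $N=18$.

**Example 5.2** Let $F(x)=x^q$ with $q\ge2$, so that $\theta=1/q$. For $j\le q-2$, Lemma 2.1 gives $c_j=1$ and $q_j=q-j$. The zero set of $F_j$ is then locally $\{a=0,\ t=0\}$, while $\|F_j\|=O(t^2)$ on $\{a=0\}$. So $F_j$ has no local error bound at $y_j$, and the number of liftings in Theorem 2.2 cannot be reduced.

**Example 5.3** With $l=0$, Theorem 3.1 (b) implies a Hölder error bound. The function $F(x)=e^{-1/x^2}$, $F(0)=0$, has none. Therefore Theorem 3.1 is false if analyticity is replaced by $C^\infty$ smoothness.

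## 6 Concluding Remarks

We have shown that, for analytic equations, the local error bound needed by the ILMM can always be produced by a fixed lifting of the system. The resulting algorithm converges quadratically from every point of a bounded set with sufficiently small residual. The number of restarts and the size of the linear systems are bounded independently of that point.

The results do not show that the method is efficient in practice. The lifted systems grow exponentially with the number of liftings, the constants in Theorem 3.1 are not explicit, and we have made no numerical experiments. Three questions remain: whether smaller liftings admit the same uniform theorem, how large $N$ is for structured problems, and how the method behaves with approximate derivatives and rounding errors.
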